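# Minimum transmission power for Lyapunov-certified control over independent wireless links: an entropic transport formula and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear discrete-time loop closed over several independent memoryless wireless links. Each transmitter sees only the measurements and acknowledgements of its own link, which may be lossy or absent, and does not read the plant state. We seek the least average power, over all causal policies, that certifies a given decay rate of an expected Lyapunov function from its one-step growth factors. Full power is assumed to achieve a strictly better rate. For two links, the answer is the value of a static program whose constraints are entropic optimal transport costs, one for each subset of links. The same formula holds for any number of links in two cases: when acknowledgements are exact and the links are complementary, as when all packets are needed, and under an explicit condition of large peak power. In general the formula is an upper bound, approached with finite memory, and it can be strict for three links.

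## I. Introduction

A wireless control loop should spend no more energy than its performance specification requires. Power management for a linear plant with one link was studied in [2]. For nonlinear plants, Varma, Postoyan, Quevedo and Morărescu [1] describe the loop by the growth factors of a Lyapunov function $V$ after a received and a lost packet. They minimize the average power subject to $\mathbb E[V(\chi(t))]\le\mu^tV(\chi(0))$, within a family of threshold policies on one link. They leave open the case of two links whose communication events occur independently.

Existing designs for several links also optimize within a chosen family. In [3], random access policies for separate linear loops are designed under a one-step expected decrease condition. In [4], power levels for a nonlinear loop with several links are minimized under a sufficient stability condition. These works include collisions or interference, which we do not treat. They do not determine the least power that a policy with arbitrary memory needs for a given decay rate.

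That question is a decentralized control problem, and its difficulty comes from rare events. The expectation of $V$ is governed by unlikely runs of losses. A transmitter that notices such a run can switch to full power at almost no average cost. With several links, however, each link may look normal while the losses on different links are badly aligned. We show that the effect of these invisible runs is measured by entropic optimal transport.

Assuming that full power achieves a rate strictly better than $\mu$, we obtain the following results.

- We find the minimum power over all causal policies with private observations for two independent links, with any feedback quality and any peak power (Theorem 1).
- We prove the same formula for any number of links, either with exact acknowledgements and complementary links, or under a large peak power condition. Two-sided bounds hold in all cases. A three-link example shows that the formula does not always hold (Proposition 2).
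- We construct deterministic finite-memory policies that approach the value of the formula and exchange no messages (Proposition 3).
- With exact acknowledgements, we also solve the two-link problem in which the controller uses its knowledge of the sensor packets. The ratio between the minimum powers with private and with shared acknowledgements can be arbitrarily large (Theorem 2 and Corollary 1).

Several tools are borrowed. The duality in Lemma 1 is classical for the Schrödinger problem [5], [6]. Relative entropy with fixed marginals also measures what separate observers cannot detect in zero-rate hypothesis testing [7], [8]. Our lower bound uses a step-by-step coupling, as in causal transport [9]. Our policies adapt the review strategies of repeated games [10]. To our knowledge, the resulting characterization of the minimum power is new.

Section II states the problem and Section III gives the main result. Section IV designs the policies, Section V discusses the conditions of the main result, and Section VI gives an example. Section VII concludes. The longer proofs are in the Appendix.

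**Notation.** Logarithms are natural, $H$ is entropy and $D(Q\|P)$ is relative entropy. A *mixture* is a finitely supported probability distribution. We use Gibbs' inequality $\log\mathbb E_P[e^g]\ge\mathbb E_Q[g]-D(Q\|P)$, which is an equality when $Q\propto e^gP$.

## II. Problem statement

### A. Plant and controller model

There are $k$ links, indexed by $I=\{1,\dots,k\}$. Let $s_i(t)=1$ if link $i$ delivers a packet at time $t$, and $s_i(t)=0$ otherwise. The vector $\chi$ collects the states of the plant, the controller and the holding devices, and

$$\chi(t+1)=f_{s(t)}(\chi(t)),\qquad s(t)\in\{0,1\}^k.$$

**Standing Assumption 1 (SA1).** There are a function $V$, functions $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, and a map $a:\{0,1\}^k\to(0,\infty)$, nonincreasing in each coordinate, such that for all $\chi$ and $s$,

$$\underline\alpha(|\chi|)\le V(\chi)\le\overline\alpha(|\chi|),\qquad V(f_s(\chi))\le a(s)V(\chi).$$

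For $k=1$ this is the assumption of [1], with positive factors. In the *series model*, $a(s)=a_S$ if all packets arrive and $a(s)=a_U>a_S$ otherwise.

### B. Communication setup

In each slot, transmitter $i$ selects a *rule* $u_i$ from a set $\mathcal U_i$. It then obtains an observation $o_i$ in a finite set. A vector of rules $u=(u_1,\dots,u_k)$ is a *mode*.

**Standing Assumption 2 (SA2).** Given the past and the current mode, the pairs $(o_i,s_i)$ are independent, with laws $p_i(\cdot\mid u_i)$. The rule $u_i$ has a bounded expected power $c_i(u_i)\ge0$ and a success probability $\eta_i(u_i)$. Some *full-power rule* $\bar u_i$ attains $\bar\eta_i:=\max_{u_i}\eta_i(u_i)$.

We write $c(u)=\sum_ic_i(u_i)$, and $\bar a$ for the expectation of $a(s)$ in the mode $\bar u$.

SA2 covers the *fading model* of [1]. There, the channel gain $h$ is i.i.d. on a finite set. A packet sent with power $P\le P_{\max}$ arrives with probability $\psi(Ph)$, where $\psi$ increases strictly from $0$ towards $1$. A rule says whether to pay for measuring $h$, and which power to use for each measured value. The observation consists of this measurement and any feedback received.

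We say that acknowledgements are *exact* if $s_i$ is a function of $o_i$ under every rule. This is not assumed unless stated.

### C. Transmission policies

A *policy* chooses $u_i(t)$ as a function of $t$, of $o_i(0),\dots,o_i(t-1)$, and of a random seed $\omega$. The seed is independent of the links and may be shared. As in [1], the transmitters do not read $\chi$. Their memory is unrestricted.

### D. Objectives

Fix $\mu\in(0,1)$ and put $\ell=\log\mu$. We require $\mathbb E[V(\chi(n))]\le\mu^nV(\chi(0))$ for every $n$ and every system satisfying SA1 with the given $a$. This is equivalent to

$$Z_n:=\mathbb E\Big[\prod_{t<n}a(s(t))\Big]\le\mu^n\qquad\text{for all }n.\tag{1}$$

Sufficiency follows from SA1. Necessity follows from the system $f_s(\chi)=a(s)\chi$ with $V=|\chi|$. Property (1) also gives stochastic stability, in the sense that $\sum_n\mathbb E[\underline\alpha(|\chi(n)|)]<\infty$. Our goal is to find

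$$J^\star:=\inf\Big\{\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[c(u(t))]\ :\ \text{the policy satisfies (1)}\Big\}.$$

Every policy has $Z_1\ge\bar a$, so (1) is impossible when $\mu<\bar a$. Among feasible rates, the next assumption excludes only $\mu=\bar a$.

**Standing Assumption 3 (SA3).** $\bar a<\mu$.

**Remark 1.** A bound on $\mathbb E[\log V]$ does not imply (1). For one link with i.i.d. successes of probability $\eta\in(0,1)$,
$$Z_n=(\eta a_S+(1-\eta)a_U)^n>(a_S^\eta a_U^{1-\eta})^n.$$
The right-hand side is the bound asserted, for zero waiting time, by Proposition 1 of the preprint [1]. Its proof exchanges an expectation and an exponential. We do not use that proposition.

## III. Stochastic stability and control performance

### A. Convergence rate functions

For $A\subseteq I$, let $P_u^A$ be the law of $(o,s)$ when the transmitters in $A$ use full power and the others follow $u$. Define

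$$\Lambda_A(u):=\max_Q\big\{\mathbb E_Q[\log a(s)]-D(Q\|P_u^A)\big\},\tag{2}$$

where $Q$ ranges over the laws under which each $o_i$ with $i\notin A$ has the same marginal as under $P_u^A$.

This is an entropic optimal transport problem. It describes the growth of $Z_n$ caused by runs that look normal to every transmitter outside $A$. The value $\Lambda_A(u)$ depends only on $(u_i)_{i\notin A}$, and $\Lambda_I=\log\bar a$.

**Lemma 1.** We have

$$\Lambda_A(u)=\min_\varphi\ \log\mathbb E_{P_u^A}\Big[a(s)\exp\Big(-\sum_{i\notin A}\varphi_i(o_i)\Big)\Big],\tag{3}$$

where each $\varphi_i$ has mean zero under $p_i(\cdot\mid u_i)$. The minimum is attained.

*Proof.* Restrict each $\varphi_i$ to the support of $o_i$. For a nonzero tuple $\varphi$ of mean-zero functions, $\sum_i\min\varphi_i<0$. By independence, these minima occur together with positive probability. Since $a>0$, homogeneity and compactness of the unit sphere show that the objective tends to infinity with $\|\varphi\|$. It therefore has a minimizer.

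At a minimizer, let $Q\propto a\,e^{-\sum\varphi_i}P_u^A$. The first-order conditions say that every mean-zero function of $o_i$, $i\notin A$, also has mean zero under $Q$. Thus $Q$ is admissible in (2). By Gibbs' inequality, every admissible value in (2) is at most every value in (3), with equality for this pair. ∎

We call the minimizers *potentials*. Taking $Q=P_u^A$ in (2) and $\varphi=0$ in (3) gives

$$\mathbb E_{P_u^A}[\log a]\le\Lambda_A(u)\le\log\mathbb E_{P_u^A}[a].\tag{4}$$

Let $a^A$ be the function of $(s_i)_{i\notin A}$ obtained by averaging $a$ over the links in $A$ at full power. By (3), $\Lambda_A$ equals $\Lambda_\emptyset$ of the *reduced system*, which has links $I\setminus A$ and factor $a^A$.

### B. Main result

Consider the static program

$$\mathcal J(x):=\inf\big\{\mathbb E_\nu[c]\ :\ \nu\text{ a mixture of modes},\ \ \mathbb E_\nu[\Lambda_A]\le x\ \text{ for all }A\subseteq I\big\}.\tag{5}$$

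On a fixed finite set of modes, this is a linear program with $2^k-1$ nonconstant inequality constraints. Mixtures of at most $2^k$ modes therefore suffice.

**Definition 1.** The links are *complementary* if, for every $z\in(0,\infty)^k$, the coordinates of $s$ have pairwise nonpositive covariances under the law proportional to $a(s)\prod_iz_i^{s_i}$.

In combinatorics this is called the Rayleigh property [11]. The series model has it, as shown in Section V.

Let $r_i(s_{-i})\ge1$ be the ratio of the values of $a$ at $s_i=0$ and at $s_i=1$. Set

$$\gamma_i:=\log\min r_i,\qquad\delta_i:=\log\big(1+(1-\bar\eta_i)(\max r_i-1)\big),\qquad\delta:=\sum_i\delta_i.$$

**Theorem 1.** Under SA1–SA3, $\mathcal J(\ell+\delta)\le J^\star\le\mathcal J(\ell)$. Moreover,

$$\boxed{J^\star=\mathcal J(\log\mu)}$$

in each of the following cases.

- **(i)** $k\le2$.
- **(ii)** Acknowledgements are exact and the links are complementary.
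- **(iii)** For each $i$, every mixture $\nu_i$ of rules with $\mathbb E_{\nu_i}[c_i]<\mathcal J(\ell)$ satisfies $\gamma_i\,\mathbb E_{\nu_i}[1-\eta_i]\ge\delta_i$.

Condition (iii) says that full power is much more reliable than anything affordable on average. Section V derives it from a large peak power.

The lower bounds rest on the next result. A *coupling* of mixtures is a joint law with those marginals.

**Proposition 1.** Fix a deterministic policy and a horizon $n$. Let $\nu_i$ be the law of $u_i(t)$ when $t$ is uniform on $\{0,\dots,n-1\}$. For each $A\subseteq I$ there is a coupling $\nu^A$ of $(\nu_i)_{i\notin A}$ such that

$$\mathbb E_{\nu^A}[\Lambda_A]\le\tfrac1n\log Z_n.$$

*Proof.* There are finitely many histories, so each $\nu_i$ is a mixture. The histories of different links are independent.

We first show that putting transmitter $i$ permanently at full power cannot increase $Z_n$. Condition on the complete histories of the other links. Given also the past of link $i$, the expectation of $a(s(t))$ is at least $a^{\{i\}}(s_{-i}(t))$, because $a$ is nonincreasing and $\eta_i\le\bar\eta_i$. This bound does not depend on the past of link $i$. Applying it for $t=n-1,\dots,0$ proves the claim. Doing so for every $i\in A$ gives a path law $\mathbf P$ with $Z_n\ge\mathbb E_{\mathbf P}\prod_ta(s(t))$.

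Define another path law $\mathbf Q$ as follows. At time $t$, each transmitter $i\notin A$ computes $u_i(t)$ from its observations using the given policy. The pair $(o(t),s(t))$ is then drawn from a maximizer in (2) for these rules. Gibbs' inequality and the chain rule for relative entropy give

$$\log Z_n\ge\mathbb E_{\mathbf Q}\sum_{t<n}\log a(s(t))-D(\mathbf Q\|\mathbf P)=\sum_{t<n}\mathbb E_{\mathbf Q}[\Lambda_A(u(t))].$$

Let $i\notin A$. Under $\mathbf Q$, the conditional law of $o_i(t)$ given the entire past is its true law under the rule $u_i(t)$. By induction on $t$, the observations of transmitter $i$, and hence its rules, have the same law as under the original policy. Take $\nu^A$ to be the $\mathbf Q$-law of $(u_i(t))_{i\notin A}$ at a uniform time. ∎

The couplings $\nu^A$ depend on $A$, whereas (5) needs a single one. The next two lemmas close this gap. They are proved in Appendices A and B.

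**Lemma 2.** In case (ii), any mixtures $\nu_1,\dots,\nu_k$ have a coupling that minimizes $\mathbb E[\Lambda_A]$ simultaneously for all $A$.

**Lemma 3.** For all $A$ and $u$,
$$\Lambda_A(u)\le\Lambda_\emptyset(u)+\sum_{i\in A}\big[\delta_i-\gamma_i(1-\eta_i(u_i))\big].$$

*Proof of Theorem 1.* The upper bound follows from Proposition 3 below. For the lower bounds, take a policy satisfying (1) and condition on its seed. Let $J_n(\omega)$ be the conditional expected average power over $n$ slots, and let $Z_n(\omega)$ be the conditional value of $Z_n$. Every coupling of the mixtures $\nu_1,\dots,\nu_k$ of Proposition 1 has cost $J_n(\omega)$.

In case (i), take $\nu=\nu^\emptyset$. For $A\ne\emptyset$, the function $\Lambda_A$ depends on at most one rule, so its expectation is the same under every coupling. In case (ii), take $\nu$ from Lemma 2. In both cases $\mathbb E_\nu[\Lambda_A]\le\frac1n\log Z_n(\omega)$ for all $A$, and so

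$$J_n(\omega)\ge\mathcal J\big(\tfrac1n\log Z_n(\omega)\big).\tag{6}$$

The function $\mathcal J$ is convex and nonincreasing. By (4), it is finite on $[\log\bar a,\infty)$. SA3 therefore gives $\lambda\ge0$ such that $\mathcal J(x)\ge\mathcal J(\ell)-\lambda(x-\ell)$ for all $x$. Also, $\mathbb E[\log Z_n(\omega)]\le\log Z_n\le n\ell$. Averaging (6) over the seed gives $\mathbb E[J_n(\omega)]\ge\mathcal J(\ell)$. This proves (i) and (ii).

Now let $\mathcal J_0$ be the value of (5) with only the constraint $A=\emptyset$. The same argument with $\nu=\nu^\emptyset$ gives $\mathbb E[J_n(\omega)]\ge\mathcal J_0(\ell)$ for every $k$. Lemma 3 gives $\mathcal J_0(\ell)\ge\mathcal J(\ell+\delta)$, which proves the general lower bound.

Finally, assume (iii) and suppose that $\mathcal J_0(\ell)<\mathcal J(\ell)$. Then some $\nu$ has $\mathbb E_\nu[\Lambda_\emptyset]\le\ell$ and $\mathbb E_\nu[c]<\mathcal J(\ell)$. Condition (iii) applies to its marginals, so by Lemma 3 it satisfies every constraint in (5). This is a contradiction. ∎

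The proof shows that the lower bounds hold at every finite horizon, not only in the limit.

### C. Limits of the formula

Theorem 1 needs some restriction when $k\ge3$.

**Proposition 2.** There is a system with $k=3$ that satisfies SA1–SA3 and has $J^\star\le1.5<1.53\le\mathcal J(\ell)$.

The proof is in Appendix C. In the example, two kinds of rare runs correlate links 1 and 2 with opposite signs. The two transmitters use their own past outcomes to coordinate differently in each kind of run, although neither can tell which kind is occurring.

## IV. Policy design

### A. Review policies

Let $\nu$ be feasible in (5) for $x=\ell$. For each $A$ and each mode $u\in\operatorname{supp}\nu\cup\{\bar u\}$, fix potentials $\varphi^A_{i,u}$. Let $F\ge1$ bound their absolute values. Fix $K>2kF/(\ell-\log\bar a)$. For a large integer $B$, set

$$\varepsilon:=K\sqrt{\log B/B},\qquad\Theta:=2F\sqrt{B\log B}.$$

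Choose a schedule of modes $v(0),\dots,v(B-1)$ that gives $\lfloor(1-\varepsilon)B\nu(u)\rfloor$ slots to each $u\in\operatorname{supp}\nu$, and the remaining slots to $\bar u$.

All transmitters begin with $T_0$ slots at full power. Time is then divided into frames of $B$ slots. In each frame, a transmitter is either *normal* or *in alarm*. It starts as normal and acts as follows.

1. In a normal frame, transmitter $i$ follows $v_i(0),\dots,v_i(B-1)$. For every $A\not\ni i$ it computes the score $X_i^A=\sum_t\varphi^A_{i,v(t)}(o_i(t))$, with $t$ counted within the frame.
2. If some score exceeds $\Theta$, it spends the next $B$ frames in alarm, at full power. It then returns to normal.

A transmitter tests every $A$ because it does not know which of the others are in alarm.

**Proposition 3.** For all large $B$ and a suitable $T_0=O(B)$, this policy satisfies (1). Its average power is at most $\mathbb E_\nu[c]+O(\sqrt{\log B/B})$, and each transmitter needs $O(\log B)$ bits of memory. The constants depend only on the system, $\mu$, $\nu$, $F$ and $K$.

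*Proof.* Put $L_A=\sum_t\Lambda_A(v(t))$. By (4), $\Lambda_A(\bar u)\le\log\bar a$. Hence

$$L:=\max_AL_A\le B\ell-\varepsilon B(\ell-\log\bar a)+O(1).\tag{7}$$

Let $A_m$ be the set of transmitters in alarm in frame $m$, which is determined by earlier frames. Let $Y_m$ be the product of $a(s(t))$ over this frame, and let $X_m=\sum_{i\notin A_m}X_i^{A_m}$. Given the past, the slots of the frame are independent, so Lemma 1 gives

$$\mathbb E[Y_me^{-X_m}\mid\text{past}]=e^{L_{A_m}}\le e^L.\tag{8}$$

In the first $M$ frames, each transmitter raises at most $M/B+1$ alarms. Its scores are at most $FB$ in the frames where it raises one, and at most $\Theta$ in its other normal frames. Thus, on every sample path,

$$\sum_{m<M}X_m\le k(M\Theta+MF+FB).$$

Combining this with (8), and then using (7) and the choice of $K$, we obtain for large $B$

$$\mathbb E\prod_{m<M}Y_m\le e^{kFB}e^{M(L+k\Theta+kF)}\le e^{kFB}\mu^{MB}.$$

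Allowing for an incomplete frame, $Z_{T_0+n}\le\bar a^{T_0}C\mu^n$ for all $n$, where $C=e^{kFB}\max\{1,\max a/\mu\}^B$. Choose $T_0=O(B)$ with $C(\bar a/\mu)^{T_0}\le1$. Since $Z_n=\bar a^n$ for $n\le T_0$, property (1) follows.

For the cost, consider a normal frame of transmitter $i$. Whatever the others do, each of its scores is a sum of $B$ independent mean-zero terms in $[-F,F]$. By Hoeffding's inequality, a score exceeds $\Theta$ with probability at most $e^{-\Theta^2/(2BF^2)}=B^{-2}$. The transmitter is therefore in alarm in any given frame with probability at most $2^k/B$. The schedule itself costs at most $\mathbb E_\nu[c]+O(\varepsilon)$ per slot, which gives the stated bound.

Each transmitter stores its timers and the number of occurrences of each mode–observation pair in the current frame. This takes $O(\log B)$ bits. ∎

### B. Policies with additional information

When link 1 joins the sensor to the controller and link 2 joins the controller to the actuator, the controller may also use its knowledge of $s_1$. We solve this problem too, together with the benchmark in which all observations are shared.

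**Theorem 2.** Assume SA1–SA3 and exact acknowledgements.

**(a)** If every transmitter knows the past observations of all links, the minimum power is

$$J^{\rm sh}=\inf\big\{\mathbb E_\nu[c]:\mathbb E_\nu[\Gamma]\le\ell\big\},$$

where $\Gamma(u)$ is the expectation of $\log a(s)$ in the mode $u$.

**(b)** Let $k=2$, and let transmitter 2 also know $s_1(0),\dots,s_1(t)$ when choosing $u_2(t)$. A mode is now a triple $(u_1,u_2^0,u_2^1)$: given the past and $(o_1,s_1)$, the pair $(o_2,s_2)$ has law $p_2(\cdot\mid u_2^{s_1})$. With $c$ and $\Gamma$ computed accordingly, the minimum power is

$$\inf\big\{\mathbb E_\nu[c]:\mathbb E_\nu[\Gamma]\le\ell,\ \ \mathbb E_\nu[\Lambda_{\{2\}}]\le\ell\big\}.$$

*Proof.* For the lower bounds, fix the seed and let $\nu$ be the true law of the mode at a uniform time. Jensen's inequality gives $\mathbb E_\nu[\Gamma]\le\frac1n\log Z_n(\omega)$. In (b), link 1 still evolves autonomously. We may therefore condition on its complete history, and the proof of Proposition 1 applies to $A=\{2\}$. The seed is then removed as after (6).

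For the upper bound in (a), use the review policy with one common alarm and the single score $\sum_t[\log a(s(t))-\Gamma(v(t))]$.

In (b), the reduced system for $A=\{2\}$ has one link. Hence $\Lambda_{\{2\}}(u_1)=\mathbb E[\log a^{\{2\}}(s_1)]$, with potential $\log a^{\{2\}}(s_1)-\Lambda_{\{2\}}(u_1)$. Transmitter 1 tests the corresponding score. Transmitter 2 can compute it too, and goes into alarm whenever transmitter 1 does. When both are normal, transmitter 2 also tests the score of (a), with a separate timer.

The possible alarm sets are then $\emptyset$, $\{2\}$ and $I$. In both (a) and (b), identity (8) holds with $\Gamma$ in place of $\Lambda_\emptyset$. The rest of the proof of Proposition 3 is unchanged. ∎

**Corollary 1.** Consider two links in series with exact acknowledgements. Suppose that each has a rule of zero cost, that $c_1\ge\kappa\eta_1$ for some $\kappa>0$, and that

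$$\bar\eta_2<1,\qquad(1-\bar\eta_1\bar\eta_2)a_U<\mu<\min\{1,a_U\}.$$

Then $J^\star/J^{\rm sh}\to\infty$ as $a_S\to0$. The same holds with the minimum power of Theorem 2(b) in place of $J^\star$.

*Proof.* SA3 holds for small $a_S$. With shared observations, it suffices to use $\bar u$ in a fraction $\log(a_U/\mu)/(\bar\eta_1\bar\eta_2\log(a_U/a_S))$ of the slots and the free rules otherwise. Thus $J^{\rm sh}\to0$.

On the other hand, $\Lambda_{\{2\}}\ge\log a_U+\eta_1\log(1-\bar\eta_2)$. The constraint for $A=\{2\}$ therefore forces, for every $a_S$,

$$\mathbb E_\nu[c_1]\ge\frac{\kappa\log(a_U/\mu)}{-\log(1-\bar\eta_2)}>0.\qquad∎$$

## V. Conditions ensuring cases (ii) and (iii)

**Proposition 4.** The links of the series model are complementary, for every $k$.

*Proof.* Fix $i\ne j$ and sum over the other coordinates. The law of $(s_i,s_j)$ is proportional to $w_{s_is_j}z_i^{s_i}z_j^{s_j}$, where $w_{00}=w_{01}=w_{10}\ge w_{11}$. Its covariance has the sign of $w_{00}w_{11}-w_{01}w_{10}\le0$. ∎

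**Proposition 5.** Consider the fading model with positive gains and any feedback. Suppose that $a$ is strictly decreasing in each coordinate and that $a(1,\dots,1)<\mu$. Then SA3 and condition (iii) hold for all sufficiently large $P_{\max}$.

*Proof.* Choose a constant power $P_0$ such that $\mathbb E[a]<\mu$ when all links use it without sensing. For $P_{\max}\ge P_0$, SA3 holds, and this mode is feasible in (5) by (4). Hence $\mathcal J(\ell)\le kP_0$.

By Markov's inequality, a mixture of rules with cost below $kP_0$ uses power at most $2kP_0$ with probability at least $1/2$. Its loss probability is then at least $(1-\psi(2kP_0h_{\max}))/2>0$, where $h_{\max}$ is the largest gain. This bound does not depend on $P_{\max}$. Finally, $\gamma_i>0$, and $\delta_i\to0$ as $P_{\max}\to\infty$. ∎

## VI. Numerical example

Take two identical links in series, with $a_U=1.1$, $a_S=\rho a_U$, $\rho=1/16$ and $\mu=0.9$. Each radio has power levels $0$, $1$ and $10$, with success probabilities $0$, $0.5$ and $0.95$.

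Suppose that both radios use level 1 and acknowledgements are exact. The law proportional to $a(s)\rho^{-(s_1+s_2)/2}$ has uniform marginals, so it solves (2) for $A=\emptyset$. The growth factors $e^\Gamma$, $e^{\Lambda_\emptyset}$ and $\mathbb E[a]$ apply to shared, private and absent acknowledgements, respectively. They equal

$$a_U\rho^{1/4}=\tfrac12a_U,\qquad a_U\frac{1+\sqrt\rho}{2}=\tfrac58a_U,\qquad a_U\frac{3+\rho}{4}=\tfrac{49}{64}a_U.$$

Call the amount by which a mode lowers the logarithmic growth rate below $\log a_U$ its *gain*. The required average gain is $\log(11/9)$. In all three cases, the mode $(1,1)$ has a gain of at least $0.133$ per unit of power. By (4), modes using level 10 have a gain of at most $0.126$ per unit. Modes with a silent radio have no gain.

It is therefore optimal to alternate between $(0,0)$ and $(1,1)$, provided the constraints for $A=\{1\}$ and $A=\{2\}$ hold. Without acknowledgements, they follow from the constraint for $A=\emptyset$. With private acknowledgements, the gain of $(1,1)$ in these constraints is $1.106>\log(8/5)$, so they hold as well.

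Now remove level 10. That last gain falls to $\frac12\log(32/17)=0.316$, and these two constraints become the active ones. Each radio must then transmit in a fraction $0.6345$ of the slots, and transmitting simultaneously also meets the constraint for $A=\emptyset$. The minimum average powers are as follows.

| Power levels | Shared acknowledgements | Private acknowledgements | No acknowledgements |
|---|---|---|---|
| $\{0,1,10\}$ | 0.579 | 0.854 | 1.503 |
| $\{0,1\}$ | 0.579 | 1.269 | 1.503 |

With private acknowledgements, removing level 10 raises the minimum power by 49%. Yet the review policies use that level in a fraction of the slots that tends to zero.

## VII. Conclusions

For two independent memoryless links with private feedback, the least power that certifies a strictly achievable decay rate is the value of the entropic transport program (5). The same is true for any number of links in cases (ii) and (iii) of Theorem 1.

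Outside these cases we have only two-sided bounds, and the formula can fail. Our counterexample uses rules without acknowledgements, and we do not know whether exact acknowledgements alone ensure equality. Interference, channels with memory and policies that read the plant state are not covered.

## Appendix

### A. Proof of Lemma 2

Fix $A$ and work in the reduced system. Since $s_i$ is a function of $o_i$, every admissible $Q$ in (2) satisfies $\mathbb E_Q[s_i]=\eta_i(u_i)$. Given a law of $s$ with these means, relative entropy is minimized by drawing the $o_i$ independently from their true conditional laws given $s_i$. This extension is admissible. Writing $\eta=(\eta_i(u_i))_{i\notin A}$, we obtain

$$\Lambda_A(u)=\Phi(\eta)-\sum_{i\notin A}H(\mathrm{Bernoulli}(\eta_i)),\qquad\Phi(\eta):=\max_{\mathbb E_Q[s]=\eta}\big\{\mathbb E_Q[\log a^A]+H(Q)\big\}.$$

The expectation of the sum does not depend on the coupling. We show that $\Phi$ is submodular, that is,

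$$\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y).$$

In the open cube, duality for exponential families shows that the maximizer is proportional to $a^A(s)\prod z_i^{s_i}$ for some $z>0$. It also gives $\nabla^2\Phi=-\Sigma^{-1}$, where $\Sigma$ is the positive definite covariance matrix of the maximizer.

This law is a marginal of a law in Definition 1, with $z_i=\bar\eta_i/(1-\bar\eta_i)$ for $i\in A$. If some $\bar\eta_i$ is $0$ or $1$, it is a limit of such marginals. Thus the off-diagonal entries of $\Sigma$ are nonpositive.

For large $b$, the matrix $N=\mathrm{Id}-\Sigma/b$ is entrywise nonnegative and has spectral radius below 1. Hence $\Sigma^{-1}=b^{-1}\sum_{j\ge0}N^j$ is entrywise nonnegative. The mixed derivatives of $\Phi$ are therefore nonpositive, which gives submodularity in the open cube. Since $\Phi$ is concave and upper semicontinuous, it is continuous along segments. Shrinking $x$ and $y$ towards the centre of the cube extends the inequality to the boundary.

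Now order the support of each $\nu_i$ by success probability. Let $\nu$ be the coupling that generates every $u_i$ from the same uniform variable through its quantile map. This coupling does not depend on $A$, and it minimizes $\mathbb E[\Phi]$ by Lorentz's rearrangement argument [12], which we recall.

Among the minimizing couplings of the finitely supported laws of the $\eta_i$, choose one that maximizes $\mathbb E[(\sum_i\eta_i)^2]$. If two support points $x,y$ were incomparable, we could move equal masses from them to $x\vee y$ and $x\wedge y$. This would preserve the marginals, would not increase $\mathbb E[\Phi]$, and would strictly increase the second expectation. The support is therefore totally ordered, and the only such coupling is the quantile coupling. ∎

### B. Proof of Lemma 3

Let $a_1$ be the function obtained from $a$ by setting $s_i=1$ for all $i\in A$. Treating one coordinate at a time gives

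$$\log a^A\le\log a_1+\sum_{i\in A}\delta_i,\qquad\log a(s)\ge\log a_1(s)+\sum_{i\in A}\gamma_i(1-s_i).$$

Let $Q$ attain $\Lambda_A(u)$ in the reduced system. Its product with the laws $p_i(\cdot\mid u_i)$, $i\in A$, is admissible for $\Lambda_\emptyset(u)$ and has the same relative entropy. Inserting the two inequalities in (2) proves the claim. ∎

### C. Proof of Proposition 2

Put $\sigma_i=2s_i-1$, $\theta=1000$ and $\ell=-490$. Let $a=e^{\theta g}$, where

$$g=\sigma_1\sigma_2\sigma_3-\sigma_1-\sigma_2+\theta(1-s_3)-2.$$

This function is nonincreasing in each coordinate. The rules are as follows.

| Links | Rule | Loss probability | Observation | Cost |
|---|---|---|---|---|
| 1, 2 | coin | $1/2$ | $s_i$ | $0$ |
| 1, 2 | blind, $b=\pm1/3$ | $e^{-2\theta(1+b)}$ | none | $1+b$ |
| 1, 2 | full | $0$ | $s_i$ | $10$ |
| 3 | cheap | $2/\theta$ | $s_3$ | $0$ |
| 3 | full | $e^{-\theta(\theta-2)}$ | $s_3$ | $10$ |

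Under a blind rule, the probability of the outcome $\sigma_i$ is between $1/2$ and $1$ times $e^{-\theta(1+b)(1-\sigma_i)}$. We also use the identity

$$-\sigma_i-(1+b)(1-\sigma_i)=-(1+b)+b\sigma_i.\tag{9}$$

*Lower bound on $\mathcal J(\ell)$.* Consider a mode of cost $c$ with no full rule. Let $d=1$ if links 1 and 2 are both blind, and $d=0$ otherwise. We construct admissible laws in (2).

- For $A=\emptyset$, keep link 3 independent with its true law, and set $\zeta=1$.
- For $A=\{3\}$, force $s_3=0$, and set $\zeta=-1$.

In both cases take $\sigma_2=\zeta\sigma_1$. If $d=0$, let $\sigma_1$ be uniform. If $d=1$, let it be the constant that maximizes $b_1\sigma_1+b_2\sigma_2$. By (9),

$$\Lambda_A\ge\theta\big(1-c+d\,|b_1+\zeta b_2|\big)-2(1+\zeta)-2\log2,$$

where the term containing $d$ is absent when $d=0$.

When $d=1$, we have $|b_1+b_2|+|b_1-b_2|=2/3$. In both cases $c\le\frac43(1+d)$, so $d\ge\frac34c-1$. Hence

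$$\tfrac12\big(\Lambda_\emptyset+\Lambda_{\{3\}}\big)\ge\theta\big(\tfrac23-\tfrac34c\big)-4.$$

This also holds for modes with a full rule, since then $c\ge10$ and $g\ge-5$. Averaging over a feasible mixture gives $\mathcal J(\ell)\ge1.53$.

*Upper bound on $J^\star$.* Consider the following plan for a block of four slots. Link 3 always uses its cheap rule. Links 1 and 2 use the coin rule in slot 0. In slots 1 to 3, they use the blind rules $b_1=\sigma_1(0)/3$ and $b_2=-\sigma_2(0)/3$. The expected cost per slot is $3/2$.

Define the following mean-zero functions of each transmitter's own observations:

$$\varphi_i=-\theta(\sigma_i(0)+3b_i)\quad(i=1,2),\qquad\varphi_3=\theta(\theta+2)\sum_{t=0}^3\big(1-s_3(t)-2/\theta\big).$$

Suppose that the transmitters in $A$ use full power and the others follow the plan. We claim that

$$\mathbb E\Big[\prod_{t=0}^3a(s(t))\,\exp\Big(-\sum_{i\notin A}\varphi_i\Big)\Big]\le2^{12}e^{-2\theta+16}<\mu^4.\tag{10}$$

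The expectation is a sum of at most $2^{12}$ terms, one for each outcome sequence. We bound $\theta^{-1}$ times the logarithm of each term, including its probability.

Let $\zeta=1$ if $3\notin A$, and $\zeta=-1$ otherwise. In each slot, $g$ combined with the potential of link 3 (if $3\notin A$) or with its probability (if $3\in A$) is at most

$$\zeta\sigma_1\sigma_2-\sigma_1-\sigma_2+4/\theta.$$

For $i\in\{1,2\}$, collect the terms $-\sigma_i(t)$, the probabilities and the potential of link $i$. They total $-4$ if $i\in A$. By (9), they total at most $-3+b_i\sum_{t=1}^3\sigma_i(t)\le-2$ if $i\notin A$.

If $A$ contains 1 or 2, the overall total is therefore at most $4-4-2+16/\theta$. Otherwise it is at most

$$-6+\zeta\sigma_1(0)\sigma_2(0)+3\big(1+|b_1+\zeta b_2|\big)+16/\theta=-2+16/\theta,$$

because $3|b_1+\zeta b_2|=1-\zeta\sigma_1(0)\sigma_2(0)$. This proves (10). The case $A=I$ gives SA3.

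Finally, run the review policy with blocks in place of slots. Schedule the plan above and the full-power block, the latter with zero potentials. The proof of Proposition 3 needs only bounded mean-zero potentials and the upper bound in (8), which (10) supplies. Incomplete blocks are absorbed in the constant $C$. Letting $B\to\infty$ gives $J^\star\le3/2$. ∎
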